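# Efficient Estimation of Holomorphic Functionals of a Gaussian Covariance Matrix in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

---

ABSTRACT

We study the estimation of a scalar functional of an $(r\times r)$ covariance matrix $P$ from $N$ centered Gaussian samples, when $r$ may be proportional to $N$. In this regime the Cramér–Rao variance is in general out of reach. We identify the quantity that replaces it.

For $r=O(N)$ and smooth functionals with dimension-free derivative bounds, we prove a local asymptotic minimax lower bound that applies to all estimators. Its variance is a series with one term per derivative, and the first term is the Cramér–Rao variance. The bound is attained, with a Gaussian limit, in two settings. The first is $\limsup r/N<1$, for functionals holomorphic on the matrix half-plane whose gradient has dimension-free polynomial growth. Here the estimator is exactly unbiased. The second is $r=O(N)$, for linear forms in $f(P)$, where $f$ is holomorphic on and inside a contour that satisfies an explicit spectral condition.

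For covariances with spectrum bounded away from zero and infinity, these results locate thresholds for estimation at rate $N^{-1/2}$. For quadratic forms in $P^{1/2}$ the threshold is $r/N=1$. For quadratic forms in the Kalman update $P(I+P)^{-1}$ it is $\mathrm{Tr}[P^2(I+P)^{-2}]/N=1$. For a non-vanishing squared coordinate of an isolated leading eigenvector it is the Baik–Ben Arous–Péché threshold.

---

# 1 Introduction

Let $X_1,\ldots,X_N$ be independent centered Gaussian vectors in $\mathbb R^r$ with a positive definite covariance matrix $P$, and set

$$W_N=\sum_{1\le i\le N}X_iX_i',\qquad P_N=W_N/N .$$

The Wishart matrix $P_N$ is seldom the final object of interest. Whitening requires a square root, data assimilation requires a Kalman gain, and principal component analysis requires an eigenprojector. In each case one estimates real numbers $\Upsilon(P)$ that depend nonlinearly on $P$.

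Bishop, Del Moral and Niclas [7] expand $\Upsilon(P_N)$ in powers of the fluctuation matrix $\sqrt N(P_N-P)$. Their calculus of matrix moments is motivated by the need to control this expansion at every order and in growing dimension. Their main example shows the difficulty: at $P=I$, the leading term of the bias of $\sqrt{P_N}$ is $-(r+1)I/(8N)$. This bias exceeds the statistical error once $r\gg\sqrt N$, and it does not vanish when $r$ is proportional to $N$.

Koltchinskii [14] and Koltchinskii and Zhilova [16] showed that iterated bias reduction restores classical efficiency when $r\le N^\alpha$ with $\alpha<1$, provided the smoothness exceeds $1/(1-\alpha)$. For principal components, classical efficiency holds when the effective rank is $o(N)$ [15]. When $r$ is proportional to $N$, no finite degree of smoothness guarantees even consistency [16].

Random matrix theory supplies consistent estimators of many spectral functionals in the proportional regime. We refer to Girko [12], Mestre [19] and Kong and Valiant [17], and to [2] for the underlying fluctuation theory. Optimal rates for the log-determinant are given in [8]. These works do not determine the smallest asymptotic variance available to an arbitrary estimator of a general functional. That is the question answered here.

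## 1.1 Organisation

Sections 1.2 and 1.3 describe the estimation problem and state the results. Section 2 collects tools on tensor norms, polynomials of Wishart matrices and Gaussian approximation. Section 3 contains two moment estimates for complex symmetric random matrices. The main results are proved in Section 4, and two technical lemmas in the Appendix.

## 1.2 Description of the models

Let $\mathcal S_r$ be the space of real symmetric matrices, with Frobenius norm $\|\cdot\|_F$ and operator norm $\|\cdot\|$. A prime denotes transposition, without conjugation. Eigenvalues $\lambda_i(P)$ are listed in decreasing order, and $\xi$ is a standard normal variable. We write $\mathbb P_Q$ and $\mathbb E_Q$ when the samples have covariance $Q$.

The dimension $r$, the functional $\Upsilon$ and the matrix $P$ may all depend on $N$. Constants $c,c_k$ never do.

For a symmetric $k$-linear form $A$ on $\mathcal S_r$ we set

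$$|A|_\star=\sup\big\{|A(H_1,\ldots,H_k)| : \|H_1\|_F\le1,\ \|H_2\|,\ldots,\|H_k\|\le 1\big\}.$$

We use the local coordinates and neighbourhoods

$$\Upsilon_P(H)=\Upsilon(P+P^{1/2}HP^{1/2}),\qquad \mathbb B_\delta(P)=\{Q:(1-\delta)P\le Q\le(1+\delta)P\}.$$

Our smoothness condition at $P$ is the following.

**(S)** There are $\delta_0\in(0,1)$ and constants $c_k$ such that $\Upsilon_P$ is $C^\infty$ on $\{\|H\|<\delta_0\}$ and $|\nabla^k\Upsilon_P|_\star\le c_k$ there, for every $k\ge1$.

Let $G$ be a standard Gaussian vector in the Euclidean space $(\mathcal S_r,\|\cdot\|_F)$. In fixed dimension, $\sqrt N(P_N-P)$ converges in law to $\mathcal H=\sqrt2\,P^{1/2}GP^{1/2}$. With independent copies $\mathcal H^j$ of $\mathcal H$, define

$$v_k(P)=\frac{1}{k!\,N^{k-1}}\ \mathbb E\Big[\big(\nabla^k\Upsilon(P)\cdot(\mathcal H^1,\ldots,\mathcal H^k)\big)^2\Big],\qquad s_d^2(P)=\sum_{1\le k\le d}v_k(P). \tag{1.1}$$

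The term $v_1=2\,\mathrm{Tr}[(P\nabla\Upsilon(P))^2]$ is the Cramér–Rao variance. Under (S) we have $v_k\le c_k(r/N)^{k-1}$; see (2.1). Thus the other terms disappear when $r=o(N)$.

A *loss* is a continuous even function $\ell\ge0$, nondecreasing on $[0,\infty)$, with at most quadratic growth. The local minimax risk is

$$\mathcal R_\delta(\ell)=\inf_T\ \sup_{Q\in\mathbb B_\delta(P)}\mathbb E_Q\,\ell\big(\sqrt N\,(T-\Upsilon(Q))\big).$$

The infimum runs over all estimators, which may be randomized and may depend on $P$ and $\delta$.

## 1.3 Statement of some main results

Our first result is the lower bound.

**Theorem 1.1.** Assume that $r=O(N)$ and that (S) holds at $P$. For any $0<\delta<\delta_0$, any $d\ge1$ and any loss $\ell$,

$$\liminf_{N\to\infty}\big[\mathcal R_\delta(\ell)-\mathbb E\,\ell(s_d(P)\,\xi)\big]\ge0 .$$

In particular, if $\lim_d\liminf_N s_d(P)=\infty$, then for all $0<\delta<\delta_0$ and $t>0$,

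$$\inf_T\sup_{Q\in\mathbb B_\delta(P)}\mathbb P_Q\big(\sqrt N|T-\Upsilon(Q)|>t\big)\longrightarrow1 .$$

We then say that *the rate $N^{-1/2}$ is unattainable at $P$*.

We call an estimator $T_N$ *efficient at $P$, with variance $\sigma_N^2$*, if $\sigma_N$ is bounded and

$$\lim_{d\to\infty}\limsup_{N}|\sigma_N^2-s_d^2(P)|=0, \tag{1.2}$$

$$\mathbb W_2\big(\sqrt N(T_N-\Upsilon(P)),\ \sigma_N\xi\big)\longrightarrow0\quad\text{under }\mathbb P_P, \tag{1.3}$$

$$\lim_{\delta\to0}\limsup_N\Big|\sup_{Q\in\mathbb B_\delta(P)}\mathbb E_Q\,\ell\big(\sqrt N(T_N-\Upsilon(Q))\big)-\mathbb E\,\ell(\sigma_N\xi)\Big|=0 \tag{1.4}$$

for every loss. Here $\mathbb W_2$ is the quadratic Wasserstein distance between laws. Under the assumptions of theorem 1.1, an efficient estimator is locally asymptotically minimax, and

$$\lim_{\delta\to0}\limsup_N\big|\mathcal R_\delta(\ell)-\mathbb E\,\ell(\sigma_N\xi)\big|=0 .$$

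To construct such estimators, let $\mathcal T_r$ be the matrix half-plane, that is, the set of complex symmetric matrices with positive definite real part. On this set put $\Lambda(Q)=\max(\|Q\|,\|(\mathrm{Re}\,Q)^{-1}\|)$.

**Theorem 1.2.** Let $N\ge r+1$, and let $\Upsilon$ be holomorphic on $\mathcal T_r$ and real on real matrices. Let $Z$ be the upper left $(r\times r)$ block of $UU'$, where $U$ is Haar distributed on the unitary group of order $N-1$. Assume that for every $P>0$,

$$\sigma_N^2(P):=N\sup_{0<t<1}\mathbb E\,\big|\Upsilon(P+t\,P^{1/2}ZP^{1/2})-\Upsilon(P)\big|^2<\infty. \tag{1.5}$$

Then there is an almost surely unique function $\widehat\Upsilon_N$ of $P_N$ such that $\mathbb E_P\widehat\Upsilon_N=\Upsilon(P)$ for every $P>0$. Its variance is $\sigma_N^2(P)/N$.

**Theorem 1.3.** Assume that $\limsup r/N<1$. Let $\Upsilon$ be holomorphic on $\mathcal T_r$ and real on real matrices, and suppose that for some constants $c,m\ge0$,

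$$\|\nabla\Upsilon(Q)\|_F\le c\,\Lambda(Q)^m\qquad(Q\in\mathcal T_r). \tag{1.6}$$

Then (1.5) holds for all large $N$. The unbiased estimator $\widehat\Upsilon_N$ is efficient, with variance $\sigma^2_N(P)$, at every sequence $P$ with $\Lambda(P)=O(1)$.

No spectral structure is required. For $\|B\|_F\le1$, condition (1.6) covers $\mathrm{Tr}(BQ^{1/2})$ and $\mathrm{Tr}(B\log Q)$. It also covers the gains $\mathrm{Tr}[BQC'(CQC'+I)^{-1}]$ and the words $\mathrm{Tr}(BQC_1Q\cdots C_nQ)$, for fixed $n$ and real matrices $C,C_i$ of bounded norm.

For matrix functions we can go beyond $r<N$. Fix a set $K\subset\mathbb C$, symmetric about the real axis, which is a finite union of disjoint closed Jordan regions with piecewise smooth boundary $\gamma$. Fix a function $f$ holomorphic near $K$, with $f(\bar z)=\overline{f(z)}$. Given $B\in\mathcal S_r$, set

$$A_z=P(z-P)^{-1},\quad B_z=P^{1/2}(z-P)^{-1}B(z-P)^{-1}P^{1/2},\quad \alpha(z,w)=\frac{\mathrm{Tr}(A_zA_w)}{N}.$$

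For $0<\eta<1$, let $\mathcal A_\eta$ be the set of $P>0$ whose eigenvalues lie in $K$, at distance at least $\eta$ from $\gamma$, and satisfy

$$\sup_{z\in\gamma}\ \frac1N\sum_{1\le i\le r}\frac{\lambda_i(P)^2}{|z-\lambda_i(P)|^2}\le1-\eta. \tag{1.7}$$

**Theorem 1.4.** Assume that $r=O(N)$, and let $\Upsilon(Q)=\mathrm{Tr}(Bf(Q))$ with $\|B\|_F\le1$. There is a function of $P_N$, constructed from $(f,K,B)$ only, which is efficient at every sequence $P\in\mathcal A_\eta$, for every fixed $\eta$. Its variance is

$$\sigma_N^2=\frac{2}{(2\pi i)^2}\oint_\gamma\oint_\gamma f(z)f(w)\left[\frac{\mathrm{Tr}(B_zB_w)}{1-\alpha(z,w)}+\frac{\mathrm{Tr}(B_zA_w)\,\mathrm{Tr}(A_zB_w)}{N\,(1-\alpha(z,w))^2}\right]dz\,dw. \tag{1.8}$$

Combining the upper and lower bounds gives three thresholds.

**Corollary 1.5.** Assume that $r=O(N)$ and $\Lambda(P)=O(1)$, and let $u$ be a unit vector.

**(a)** Let $\Upsilon(Q)=\mathrm{Tr}(BQ^\beta)$, with $\beta\in(0,1)$ fixed, $B\ge0$ and $\|B\|_F=1$. An unbiased estimator exists for every $N\ge r+1$. It is efficient at $P$ if $\limsup r/N<1$. If $\liminf r/N>1$, the rate $N^{-1/2}$ is unattainable at $P$.

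**(b)** Let $\Upsilon(Q)=u'Q(I+Q)^{-1}u$ and $q=N^{-1}\mathrm{Tr}[P^2(I+P)^{-2}]$. If $\limsup q<1$, there is an efficient estimator, with variance $v_1/(1-q)$. If $\liminf q\ge1$, the rate $N^{-1/2}$ is unattainable at $P$.

**(c)** Suppose that $\lambda_1(P)=\lambda$ is fixed and $\limsup\lambda_2(P)<\lambda$. Let $\Upsilon(Q)$ be the squared scalar product of $u$ with the leading unit eigenvector of $Q$, and put

$$\theta=\Upsilon(P),\qquad q_j=\frac1N\sum_{i\ge2}\frac{\lambda_i(P)^2}{(\lambda-\lambda_i(P))^j}.$$

If $\limsup q_2<1$, there is an efficient estimator, with variance

$$\frac{v_1}{1-q_2}+2\theta^2\lambda^2\left[\frac{q_4}{(1-q_2)^2}+\frac{2q_3^2}{(1-q_2)^3}\right].$$

If $\liminf q_2\ge1$ and $\liminf\theta>0$, the rate $N^{-1/2}$ is unattainable at $P$.

The boundary $q_2=1$ is the threshold of Baik, Ben Arous and Péché [3]. The next corollary shows that some analyticity assumption is necessary in theorems 1.3 and 1.4.

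**Corollary 1.6.** Let $r/N\to\rho\in(0,\infty)$, let $u$ be a unit vector, and let $f$ be a fixed $C^\infty$ function on an open interval $J\subset(0,\infty)$. Suppose that some estimators of $u'f(Q)u$ have mean square error $O(1/N)$, uniformly over the matrices $Q$ with spectrum in $J$. Then $f$ is real analytic, and its Taylor series at any $p\in J$ has radius of convergence at least $p\sqrt\rho$.

As an illustration, take $P=pI$, $r/N\to\rho$, $\|B\|_F\le 1$ and $a_k=p^kf^{(k)}(p)/k!$. For $\Upsilon(Q)=\mathrm{Tr}(Bf(Q))$, lemma 3.1 gives

$$v_k=2a_k^2\,\rho^{k-1}\big[\|B\|_F^2+(k-1)\,\mathrm{Tr}(B)^2/r\big]+o(1). \tag{1.9}$$

For $0<\rho<1$, summing this series returns the familiar variance $-2\log(1-\rho)$ of the log-determinant. For $u'P^{1/2}u$ it gives the efficient variance $2p\sum_{k\ge1}\binom{1/2}{k}^2\rho^{k-1}$.

We close with the relation to earlier methods. Series like (1.1) are classical lower bounds for *unbiased* estimators [6, 5]. The content of theorem 1.1 is that, in proportional dimension, the whole series binds every estimator. To our knowledge this theorem and the matching efficiency statements are new.

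Theorem 1.2 combines the orthogonal series construction of [1] with the harmonic analysis of Faraut and Korányi [11]. An unbiased estimator of a square-root trace was recently obtained by another route in [23]. Our use of polynomial statistics to describe a likelihood ratio is close in spirit to the work on spiked models in [20, 4]. The way we differentiate a Wishart average is taken from [14], and the two-copy argument for conditional limits goes back to Hoeffding [13].

All our results concern Gaussian samples and scalar losses. We do not address numerical evaluation, the case $r/N\to1$ in corollary 1.5(a), or the optimal rates beyond the thresholds.

# 2 Some preliminary results

## 2.1 Tensor norms and Fréchet derivatives

We identify a homogeneous polynomial $p$ of degree $k$ on $\mathcal S_r$ with the symmetric form such that $p(H)=p(H,\ldots,H)$. Let $\mathcal Z=G+i\widetilde G$, where $\widetilde G$ is an independent copy of $G$. For real polynomials set

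$$\langle p,q\rangle=\mathbb E\big[p(\mathcal Z)\,q(\overline{\mathcal Z})\big],\qquad |p|_2^2=\langle p,p\rangle .$$

Different degrees are orthogonal. In degree $k$, this product is $2^kk!$ times the Hilbert–Schmidt product of tensors.

With independent copies $G_j$ of $G$, the squared Hilbert–Schmidt norm of $p$ equals $\mathbb E\|p(\cdot,G_2,\ldots,G_k)\|_F^2$. Since $\mathbb E\|G\|^2\le cr$, we obtain

$$|p|_2^2\le c_k\,r^{k-1}\,|p|_\star^2. \tag{2.1}$$

Let $\Upsilon_k=\nabla^k\Upsilon_P(0)/k!$ be the Taylor term of degree $k$. Then $v_k=N^{1-k}|\Upsilon_k|_2^2$.

**Lemma 2.1.**

(a) If $\Upsilon_P$ is holomorphic on a complex ball $\{\|H\|<2\delta_0\}$ on which $\|\nabla\Upsilon_P\|_F\le c$, then (S) holds.

(b) If $f\in C_c^\infty(\mathbb R)$ and $\|B\|_F\le1$, then $|\nabla^k\mathrm{Tr}(Bf(\cdot))|_\star\le c_k$ on $\mathcal S_r$ for all $k\geq 1$.

(c) Under (S), for any $\delta<\delta_0$ there is a bounded smooth function $g$ on $\mathcal S_r$ such that $g(I+H)=\Upsilon_P(H)$ for $\|H\|\le\delta$, and $|\nabla^kg|_\star\le c_k$ everywhere for all $k\ge1$.

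(d) For this $g$ and $\Delta\in\mathcal S_r$, the function $g_\Delta(H)=g\big((I+H)^{1/2}(I+\Delta)(I+H)^{1/2}\big)$ satisfies

$$|\nabla^kg_\Delta(0)-\nabla^kg(I)|_\star\le c_k\,(\|\Delta\|+\|\Delta\|^k).$$

The proof is in the Appendix.

## 2.2 Partitions and Wishart moments

Let $\kappa$ be an integer partition of $k$ with at most $r$ rows. Write $H_{[j]}$ for the leading $(j\times j)$ block of $H$, and set

$$m_\kappa(H)=\prod_j\det(H_{[j]})^{\kappa_j-\kappa_{j+1}},\qquad [n]_\kappa=\prod_{i}\prod_{1\le j\le\kappa_i}(n+2j-i-1).$$

Let $\mathcal P_\kappa$ be the span of the polynomials $H\mapsto m_\kappa(CHC')$, with $C$ invertible.

We use two facts from [11, Sections 2–3]. First, the homogeneous polynomials of degree $k$ form the orthogonal direct sum of the spaces $\mathcal P_\kappa$. Second, if $U$ is Haar unitary of order $r$, then for $p\in\mathcal P_\kappa$ and any real polynomial $q$,

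$$\mathbb E\big[p(UU')\,\overline{q(UU')}\big]=\langle p,q\rangle/[r+1]_\kappa. \tag{2.2}$$

The same spaces diagonalize the Wishart moments:

$$\mathbb E_Q\,p(W_n)=[n]_\kappa\,p(Q)\qquad(p\in\mathcal P_\kappa,\ n\ge1). \tag{2.3}$$

By congruence it suffices to check this for $m_\kappa$. The Bartlett decomposition writes $m_\kappa(W_n)/m_\kappa(Q)$ as a product of independent variables $(\chi^2_{n-i+1})^{\kappa_i}$, whose mean is $[n]_\kappa$. If $\kappa$ has more than $n$ rows, both sides vanish.

We also use completeness: a function of $W_n$ with zero mean for all $Q$ in an open set vanishes almost surely. This is the uniqueness theorem for Laplace transforms.

## 2.3 Wick polynomials

Let $Y$ be the $(r\times n)$ matrix of samples, and let $\widetilde Y$ be an independent matrix of standard normal entries. For a homogeneous polynomial $p$, define

$$L_np(Y)=\widetilde{\mathbb E}\ p\big((Y+i\widetilde Y)(Y+i\widetilde Y)'\big),$$

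where $\widetilde{\mathbb E}$ averages over $\widetilde Y$. This real polynomial is invariant under $Y\mapsto YO$ for orthogonal $O$, so it is a function of $W_n=YY'$.

**Lemma 2.2.** Let $p\in\mathcal P_\kappa$ have degree $k$.

(a) $\mathbb E_{I+H}\,L_np=[n]_\kappa\,p(H)$ whenever $I+H>0$.

(b) If $T(Y)$ has polynomial growth, then $\mathbb E_I[T\,L_np]=\langle p,\overline T_k\rangle$, where $\overline T_k$ is the Taylor term of degree $k$ of $H\mapsto\mathbb E_{I+H}T$.

(c) $\mathbb E_I[L_np\ L_nq]=[n]_\kappa\langle p,q\rangle$ for every homogeneous $q$.

(d) Under $\mathbb P_I$, the conditional mean of $L_Mp$ given the first $N\le M$ columns is $L_Np$.

*Proof.* Under $\mathbb P_{I+H}$, the columns $z$ of $Y+i\widetilde Y$ are independent complex Gaussian vectors with $\mathbb E\,zz'=H$. Isserlis' formula involves only these second moments, so (a) follows from the polynomial identity (2.3).

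Both sides of (b) are linear in $p$. We may therefore take $p(H)=\mathrm{Tr}(AH)^k$, since such polynomials span degree $k$. Let $\varphi_Q$ be the density of $Y$ under $\mathbb P_Q$. The heat equation and the Rodrigues formula give

$$2^k\,\partial_t^k\,\varphi_{I+tA}\big|_{t=0}=p(\partial_Y\partial_Y')\,\varphi_I=(L_np)\,\varphi_I .$$

Integration against $T$ yields $2^kk!\,\overline T_k(A)=\langle p,\overline T_k\rangle$. Assertion (c) follows from (a) and (b).

Under $\mathbb P_I$, the last $M-N$ columns of $Y+i\widetilde Y$ are circularly symmetric. Averaging a polynomial over them amounts to setting them to zero, which proves (d). ∎

## 2.4 Gaussian fluctuations and a minimax inequality

For a standard Gaussian $(r\times n)$ matrix $Y$, the square roots of the eigenvalues of $YY'$ lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [10]. All our operator norm moment bounds follow from this.

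Call a sequence $F_N$ of $C^2$ functions of standard Gaussian vectors *regular* if

$$\mathbb E|\nabla F_N|^4=O(1)\qquad\text{and}\qquad\mathbb E\|\nabla^2F_N\|^4\to0 .$$

Regular sequences form a vector space, and their variances are bounded by the Poincaré inequality. By [9, Theorem 2.2], the total variation distance from $F_N$ to a normal variable with the same mean and variance is at most

$$2\sqrt5\ \big(\mathbb E|\nabla F_N|^4\ \mathbb E\|\nabla^2F_N\|^4\big)^{1/4}\big/\,\mathrm{Var}(F_N).$$

By the Cramér–Wold device, a finite family of centered regular sequences with convergent covariance matrix therefore has the corresponding Gaussian limit.

**Lemma 2.3.** Let $r=O(N)$ and $N\le n=O(N)$, and let $Y$ be a standard Gaussian $(r\times n)$ matrix. If $p$ is homogeneous of fixed degree $k\geq 1$ and $|p|_\star=O(1)$, then $N^{1/2-k}L_np$ is regular. If $g$ is as in lemma 2.1(c), then $\sqrt N\,g(YY'/n)$ is regular, and its variance is at most $cN/n$.

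The proof is in the Appendix.

Finally, we recall the Hájek–Le Cam minimax theorem [21, Theorem 3.11.5]. Let $\mathbb Q_{N,h}$, $h\in\mathbb R$, be probability measures with densities $\exp(hS_N-h^2v/2)+o_{\mathbb P}(1)$ with respect to reference laws under which $S_N$ converges to $\mathcal N(0,v)$, $v>0$. Then for any statistics $\zeta_N$, any $b\in\mathbb R$ and any loss,

$$\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_N\ \max_{h\in F}\ \mathbb E_{\mathbb Q_{N,h}}\,\ell(\zeta_N-bh)\ \ge\ \mathbb E\,\ell(b\,\xi/\sqrt v). \tag{2.4}$$

# 3 Moments of complex symmetric matrices

## 3.1 A Gaussian trace formula

**Lemma 3.1.** Fix $q>0$ and $L\ge1$. Let $A,\widetilde A,B,\widetilde B$ be complex symmetric matrices with

$$\|A\|,\|\widetilde A\|\le L,\qquad\|A\|_F^2,\|\widetilde A\|_F^2\le qN,\qquad\|B\|_F,\|\widetilde B\|_F\le1 .$$

Put $p(H)=\mathrm{Tr}[BH(AH)^{k-1}]$, define $\widetilde p$ similarly, and set $\alpha=\mathrm{Tr}(A\widetilde A)/N$. For large $N$, uniformly in $1\le k\le N^{1/5}$,

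$$N^{1-k}\,\mathbb E\big[p(\mathcal Z)\,\widetilde p(\overline{\mathcal Z})\big]=2\,\mathrm{Tr}(B\widetilde B)\,\alpha^{k-1}+2(k-1)\frac{\mathrm{Tr}(B\widetilde A)\,\mathrm{Tr}(A\widetilde B)}{N}\,\alpha^{k-2}+O\Big(\frac{k^4q^k}{N}\Big).$$

The middle term is absent when $k=1$. The constants depend only on $q$ and $L$.

*Proof.* Multiply $B$ and $\widetilde B$ by $\sqrt N$, so that the prefactor becomes $N^{-k}$. Represent each trace by a polygon with $k$ edges, which carry the Gaussian factors, and $k$ corners, which carry the deterministic ones. The only nonzero covariances are

$$\mathbb E\,\mathcal Z_{ij}\overline{\mathcal Z}_{ab}=\delta_{ia}\delta_{jb}+\delta_{ib}\delta_{ja}.$$

Isserlis' formula is thus a sum over gluings of the edges of the first polygon to those of the second, each with one of two orientations. A gluing arranges the corners in loops that alternate between the polygons. Each loop contributes the trace of the product of its matrices.

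Call a corner of the first polygon *bad* if its loop has at least four corners, and let $j$ be the number of bad corners. Then $j=0$ or $j\ge2$. At a corner which is not bad, the oriented image of one adjacent edge determines that of the other.

It follows that there are exactly $2k$ gluings with $j=0$. Two of them match $B$ with $\widetilde B$, and the other $2(k-1)$ do not. They give the two displayed terms.

For $j\ge2$, a gluing is determined by its bad corners and by the oriented image of the edge following each of them. There are at most $(2k^2)^j$ such gluings. Each has $k-j$ loops of length two, and at most $j/2$ longer loops, which have $2j$ corners in total.

In each loop, bound two factors in Frobenius norm, including any factor of type $B$, and bound the others in operator norm. A loop of length $l$ contributes at most $\max(q,1)NL^{l-2}$. All but at most two of the loops of length two contribute at most $qN$. Hence the gluings with $j\ge2$ contribute at most

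$$c\,(qN)^k\sum_{j\ge2}\big(ck^2/\sqrt N\big)^j\le c\,(qN)^k\,k^4/N .\qquad∎$$

## 3.2 An estimate for holomorphic polynomials

**Lemma 3.2.** Let $p=\sum_\kappa p_\kappa$ be homogeneous of degree $k\ge1$, with $p_\kappa\in\mathcal P_\kappa$. Suppose that $\|\nabla p(H)\|_F\le b$ for all complex symmetric $H$ with $\|H\|\le1$. For $N\ge r+1$ and a universal constant $c$,

$$N\sum_\kappa\frac{|p_\kappa|_2^2}{[N]_\kappa}\le c\,b^2\prod_{1\le l<k}\frac{r+1+2l}{N+2l}.$$

*Proof.* On the unitary group of order $r$, a function that is $1$-Lipschitz for the Frobenius distance has variance at most $c/r$ [18]. The function $U\mapsto p(UU')$ is centered and $2b$-Lipschitz. By (2.2),

$$\sum_\kappa|p_\kappa|_2^2/[r+1]_\kappa\le c\,b^2/r .$$

List the boxes of $\kappa$ row by row, numbering them from $0$. Box number $l$, in position $(i,j)$, satisfies $1-r\le 2j-i-1\le2l$. The function $x\mapsto(r+1+x)/(N+x)$ is positive and nondecreasing in this range. Therefore

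$$\frac{[r+1]_\kappa}{[N]_\kappa}\le\frac{r+1}{N}\prod_{1\le l<k}\frac{r+1+2l}{N+2l},$$

and the two inequalities combine to give the claim. ∎

# 4 Proof of the main results

## 4.1 Proof of theorem 1.1

The prior will be the law of the sample covariance of a larger Gaussian population, of which the statistician sees $N$ members. We tilt this prior by a Wick polynomial, and show that the tilts form a one-dimensional Gaussian shift experiment in the limit.

Multiplying the data by $P^{-1/2}$, we may assume that $P=I$. We may also replace $\Upsilon$ by the function $g$ of lemma 2.1(c).

By (2.1), $s_d$ is bounded. Pass to a subsequence along which the lower limit is attained and $s_d^2\to v$. Then $\mathcal R_\delta(\ell)$ has a limit $\mathcal R_\infty$, and we must show that $\mathcal R_\infty\ge\mathbb E\,\ell(\sqrt v\,\xi)$. This is clear if $v=0$, so assume $v>0$. Choose estimators $T_N$ whose maximal risks tend to $\mathcal R_\infty$.

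**Step 1. A finite population.** Fix a large integer $a$ and put $M=aN$. Below, $c$ does not depend on $a$. Let $Y$ be a standard Gaussian $(r\times M)$ matrix, let $Y^\circ$ consist of its first $N$ columns, and set $P_M=YY'/M$. For $a$ large enough and every $j\geq 1$,

$$\mathbb P(P_M\in\mathbb B_\delta(I))\to1,\qquad\mathbb E\|P_M-I\|^j\le c_j\,a^{-j/2}. \tag{4.1}$$

Let $\Gamma$ be an independent standard Gaussian $(M\times N)$ matrix, and put

$$X=Y^\circ\,(\Gamma'\Gamma/M)^{1/2}.$$

We claim that, *given $P_M$, the columns of $X$ are independent with law $\mathcal N(0,P_M)$.*

Indeed, write $\Gamma=O\binom{(\Gamma'\Gamma)^{1/2}}{0}$, where $O$ is orthogonal and is a measurable function of $\Gamma$. The matrix $YO$ is standard Gaussian, is independent of $\Gamma$, and has the same Gram matrix $YY'$. Thus $(P_M,X)$ has the law of $(P_M,Y\Gamma/\sqrt M)$. Conditioning on $Y$ proves the claim.

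The claim remains true when the law of $Y$ is reweighted by any function of $P_M$.

**Step 2. Three statistics.** Define

$$S=\sum_{k=1}^dN^{1/2-k}L_N\Upsilon_k(Y^\circ),\qquad V=\sum_{k=1}^dN^{1/2-k}L_M\Upsilon_k(Y),\qquad\Theta=\sqrt N\big(g(P_M)-\mathbb E\,g(P_M)\big).$$

They are centered, and regular by lemma 2.3. The variable $V$ is a function of $P_M$. For fixed $k$ we have $[N]_\kappa=N^k(1+O(1/N))$. Lemmas 2.2 and 2.3 therefore give

$$\mathbb E[V\mid Y^\circ]=S,\qquad\mathbb ES^2\to v,\qquad\mathbb E\Theta^2\le c/a .$$

With $\Delta=P_M-I$ we have $\mathbb E_{I+H}\,g(P_M)=\mathbb E\,g_\Delta(H)$. Let $\bar g_k$ be the Taylor term of degree $k$ of this function of $H$. By lemma 2.1(d) and (4.1), $|\bar g_k-\Upsilon_k|_\star\le c/\sqrt a$. By lemma 2.2(b) and (2.1),

$$\big|\mathbb E[\Theta V]-s_d^2\big|=\Big|\sum_{k\le d}N^{1-k}\langle\Upsilon_k,\bar g_k-\Upsilon_k\rangle\Big|\le c/\sqrt a .$$

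Pass to a further subsequence along which $\mathbb EV^2\to\omega$, $\mathbb E[\Theta V]\to b$ and $\mathbb E\Theta^2\to\tau^2$. Then $(V,\Theta)$ has a Gaussian limit, and

$$\omega\ge v,\qquad|b-v|\le c/\sqrt a,\qqu\quad\tau\le c/\sqrt a. \tag{4.2}$$

**Step 3. The priors.** For $h\in\mathbb R$, let $\pi_h$ be the variable

$$\exp(hV-h^2\omega/2)\ 1\{|V|\le t_N,\ P_M\in\mathbb B_\delta(I)\}$$

divided by its mean. We choose $t_N=t_N(h)\to\infty$ so slowly that this mean tends to $1$. This is possible by (4.1) and the convergence of $V$ to $\mathcal N(0,\omega)$.

The variables $\pi_h$ are nonnegative, have mean one, and converge in law to a variable with mean one. They are therefore uniformly integrable. Consequently, under the law reweighted by $\pi_h$,

$$\Theta\ \text{ converges in law to }\ \mathcal N(bh,\tau^2). \tag{4.3}$$

**Step 4. The likelihood of the observed members.** Under the reweighted law, the density of $Y^\circ$ is $\mathbb E[\pi_h\mid Y^\circ]$. We show that

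$$\mathbb E[\pi_h\mid Y^\circ]=\exp(hS-h^2v/2)+o_{\mathbb P}(1). \tag{4.4}$$

Put $R=V-S$. Let $R^*$ be obtained from $R$ by independently resampling the last $M-N$ columns of $Y$. The variables $S,R,R^*$ are regular. They are uncorrelated, because $R$ and $R^*$ are centered and independent given $Y^\circ$. They therefore converge to independent Gaussian variables with variances $v$, $\omega-v$ and $\omega-v$.

For a bounded continuous function $\phi$, set $\bar\phi(s)=\mathbb E\,\phi(s+\sqrt{\omega-v}\,\xi)$. Then

$$\mathbb E\Big[\big(\mathbb E[\phi(V)\mid Y^\circ]-\bar\phi(S)\big)^2\Big]=\mathbb E\Big[\big(\phi(S+R)-\bar\phi(S)\big)\big(\phi(S+R^*)-\bar\phi(S)\big)\Big]\longrightarrow0 .$$

Apply this to $\phi_t(x)=\min(t,e^{hx-h^2\omega/2})$. By uniform integrability,

$$\lim_{t\to\infty}\limsup_N\mathbb E|\pi_h-\phi_t(V)|=0 .$$

Moreover, $\bar\phi_t(s)$ increases to $e^{hs-h^2v/2}$, locally uniformly in $s$, and $S$ is tight. This proves (4.4).

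**Step 5. Conclusion.** Let $\ell_0\le\ell$ be a bounded Lipschitz loss, and set

$$\zeta_N=\sqrt N\big(T_N(X)-\mathbb E\,g(P_M)\big).$$

This is a randomized statistic of $Y^\circ$. By step 1, the maximal risk of $T_N$ over $\mathbb B_\delta(I)$ is at least $\mathbb E[\pi_h\,\ell_0(\zeta_N-\Theta)]$, for every $h$. By (4.3),

$$\mathbb E[\pi_h\,\ell_0(\zeta_N-\Theta)]\ge\mathbb E[\pi_h\,\ell_0(\zeta_N-bh)]-\mathrm{Lip}(\ell_0)\,\tau-o(1).$$

By (4.4) we can apply (2.4), which gives

$$\mathcal R_\infty\ge\mathbb E\,\ell_0(b\,\xi/\sqrt v)-\mathrm{Lip}(\ell_0)\,\tau .$$

Let $a\to\infty$ and use (4.2). Finally let $\ell_0$ increase to $\ell$. ∎

## 4.2 Proof of theorem 1.2

Fix $P$. The function $\Upsilon_P$ is holomorphic on the complex ball $\{\|H\|<1\}$, so its homogeneous expansion converges uniformly on smaller balls. Let $\Upsilon_\kappa$ denote the components of its Taylor terms in the spaces $\mathcal P_\kappa$.

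A polynomial in $\mathcal P_\kappa$, viewed as a function of the upper left block of a larger matrix, belongs to the space $\mathcal P_\kappa$ of the larger dimension. Scalar products are unchanged. Formula (2.2) in dimension $N-1$ therefore gives

$$\sigma_N^2(P)=\sum_{k\ge1}w_k(P),\qquad w_k(P):=N\sum_{|\kappa|=k}\frac{|\Upsilon_\kappa|_2^2}{[N]_\kappa}. \tag{4.5}$$

With $Y=P^{-1/2}[X_1,\ldots,X_N]$, define

$$T^P=\Upsilon(P)+\sum_{k\ge1}\sum_{|\kappa|=k}\frac{L_N\Upsilon_\kappa(Y)}{[N]_\kappa}. \tag{4.6}$$

By lemma 2.2(c), this is an orthogonal series of functions of $P_N$. It converges in $L^2(\mathbb P_P)$, and its variance is $\sigma_N^2(P)/N$.

If $0<Q<2P$, then $d\mathbb P_Q/d\mathbb P_P\in L^2(\mathbb P_P)$, and $H=P^{-1/2}QP^{-1/2}-I$ satisfies $\|H\|<1$. We may thus integrate (4.6) term by term. Lemma 2.2(a) gives

$$\mathbb E_QT^P=\Upsilon_P(H)=\Upsilon(Q).$$

Any two of the open sets $\{0<Q<2P\}$ intersect. By completeness, all the $T^P$ agree almost surely. Their common value is the required estimator, and completeness also gives its uniqueness. ∎

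## 4.3 Proof of theorem 1.3

We first isolate an argument which is used again in Section 4.4.

**Lemma 4.1.** Let $r=O(N)$ and $\delta_1>0$. Suppose that, for large $N$ and with uniform constants, the following hold at every $Q\in\mathbb B_{\delta_1}(P)$: condition (S), the identity $T_N=T^Q$, and the bound $w_k(Q)\le c/k^2$ for all $k\geq 1$. Then $T_N$ is efficient at $P$, with variance $\sum_kw_k(P)$.

*Proof.* Take any sequence $Q\in\mathbb B_{\delta_1}(P)$, expand $\Upsilon$ at $Q$, and write $\sigma_N^2(Q)=\sum_kw_k(Q)$. For fixed $k$ we have $w_k=v_k(1+O(1/N))$. Hence

$$\limsup_N|\sigma_N^2(Q)-s_d^2(Q)|\le c/d, \tag{4.7}$$

which gives (1.2). In the same way, lemma 2.2(c) gives

$$\limsup_N\ \mathbb E_Q\Big|\sqrt N(T_N-\Upsilon(Q))-\sum_{k=1}^dN^{1/2-k}L_N\Upsilon_k\Big|^2\le c/d .$$

The finite sum is centered and regular, with variance $s_d^2(Q)+o(1)$. Along any subsequence on which this variance converges, the sum converges to a Gaussian variable in law and in second moment, hence in $\mathbb W_2$. Letting $d\to\infty$ proves (1.3) at every such sequence $Q$.

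Now write $Q=P^{1/2}(I+H)P^{1/2}$ with $\|H\|\le\delta$ and $\delta$ small, and put $C=(I+H)^{1/2}$. By orthogonal invariance of $G$, the number $v_k(Q)$ is computed from the form

$$(H_1,\ldots,H_k)\mapsto\nabla^k\Upsilon_P(H)\cdot(CH_1C,\ldots,CH_kC)$$

exactly as $v_k(P)$ is computed from $\nabla^k\Upsilon_P(0)$. By (S), these forms differ by at most $c_k\delta$ in the norm $|\cdot|_\star$. Thus (2.1) gives $|s_d(Q)-s_d(P)|\le c_d\delta$. Together with (4.7), this shows that

$$\lim_{\delta\to0}\limsup_N\sup_{Q\in\mathbb B_\delta(P)}|\sigma_N(Q)-\sigma_N(P)|=0 .$$

Convergence in $\mathbb W_2$ implies convergence of the expected losses. Applying (1.3) along a sequence $Q$ that nearly maximizes the risk yields (1.4). ∎

We now prove theorem 1.3. Suppose that $\Lambda(P)\le L$. By (1.6), for complex $H$ with $\|H\|\le t<1$,

$$\|\nabla\Upsilon_P(H)\|_F\le c_L\,(1-t)^{-m}.$$

This gives (S) by lemma 2.1(a). For $\|H\|\le1$, apply Cauchy's estimate to $z\mapsto\nabla\Upsilon_P(zH)$ on the circle $|z|=k/(k+1)$. We obtain $\|\nabla\Upsilon_k(H)\|_F\le c_Lk^m$.

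Choose $\epsilon>0$ and $N_0\ge(4m+4)/\epsilon$ such that $r+1\le(1-\epsilon)N$ for all $N\ge N_0$. For these $N$, lemma 3.2 gives

$$w_k(P)\le c_Lk^{2m}\prod_{1\le l<k}\Big(1-\frac{\epsilon N_0}{N_0+2l}\Big)\le c_L\,k^{2m-\epsilon N_0/2}\le\frac{c_L}{k^2}.$$

The number $N_0$ does not depend on $L$. By (4.5), condition (1.5) therefore holds for all $P$ once $N\ge N_0$. Since $\Lambda\le2L$ on $\mathbb B_{1/2}(P)$, lemma 4.1 applies. ∎

## 4.4 Proof of theorem 1.4

The complement of $K$ is connected. By the Bernstein–Walsh theorem [22], $f$ can be approximated uniformly on $K$ by polynomials at a geometric rate. Put $D=\lfloor N^{1/5}\rfloor$, and choose $f_N$ of degree at most $D$ with

$$\sup_K|f-f_N|\le c\,e^{-D/c}.$$

By symmetry, its coefficients can be taken real. Decompose the polynomial $\Upsilon^N(Q)=\mathrm{Tr}(Bf_N(Q))$ as $\sum_\kappa p_\kappa(Q)$, with $p_\kappa\in\mathcal P_\kappa$, and define

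$$T_N=\sum_\kappa p_\kappa(W_N)/[N]_\kappa .$$

For large $N$ and $|\kappa|=k\le D$ we have $[N]_\kappa\ge(N-k)^k\ge N^k/2$. By (2.3), $T_N$ is unbiased for $\Upsilon^N$. By lemma 2.2(a) and completeness, it coincides with the finite sum (4.6) for $\Upsilon^N$, at every $P$.

Let $P\in\mathcal A_\eta$. For $z\in\gamma$, the resolvent $(z-P-P^{1/2}HP^{1/2})^{-1}$ is uniformly bounded on a fixed complex ball of matrices $H$. Cauchy's formula and lemma 2.1(a) give (S) for both $\Upsilon$ and $\Upsilon^N$. Expanding the resolvent gives

$$\Upsilon_k=\frac1{2\pi i}\oint_\gamma f(z)\,p_{k,z}\,dz,\qquad p_{k,z}(H)=\mathrm{Tr}\big[B_zH(A_zH)^{k-1}\big], \tag{4.8}$$

and likewise for $\Upsilon^N$, with $f_N$ in place of $f$.

On $\gamma$, the norms $\|A_z\|$ and $\|B_z\|_F$ are bounded, and (1.7) says that $\|A_z\|_F^2\le(1-\eta)N$. Lemma 3.1 shows that the coefficients of $\Upsilon^N$ satisfy

$$w_k\le2v_k\le c\,k\,(1-\eta)^k\quad(k\le D),\qquad w_k=0\quad(k>D).$$

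On $\mathbb B_\delta(P)$, each eigenvalue changes by a factor in $[1-\delta,1+\delta]$. Hence $\mathbb B_\delta(P)\subset\mathcal A_{\eta/2}$ for small $\delta$, and lemma 4.1 applies to $\Upsilon^N$.

Uniformly on $\mathcal A_{\eta/2}$, we have $\sqrt N|\Upsilon-\Upsilon^N|\le c\sqrt{Nr}\,e^{-D/c}\to0$. By (4.8), each fixed $v_k$ changes by $o(1)$ when $\Upsilon^N$ is replaced by $\Upsilon$. Thus (1.2)–(1.4) hold for $\Upsilon$ as well.

Finally, insert (4.8) in lemma 3.1 and sum the two main terms over $k$. The series converge uniformly because $|\alpha(z,w)|\le1-\eta$. Their sum is (1.8), which by (1.2) differs from the variance just obtained by $o(1)$. ∎

## 4.5 Proof of corollaries 1.5 and 1.6

**Corollary 1.5(a).** On $\mathcal T_r$ we have, for a constant $c_\beta>0$,

$$Q^\beta=c_\beta\int_0^\infty t^{\beta-1}\,Q(t+Q)^{-1}dt,\qquad\|(t+Q)^{-1}\|\le\big(t+\Lambda(Q)^{-1}\big)^{-1}.$$

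Differentiating gives (1.6). Since $\|Q(t+Q)^{-1}\|\le\min(2,\|Q\|/t)$, the function $Q^\beta$ is bounded on bounded subsets of $\mathcal T_r$. Hence (1.5) holds whenever $N\ge r+1$. Theorems 1.2 and 1.3 prove the first two assertions.

The integral representation also gives $\Upsilon_k=c_\beta\int_0^\infty t^\beta p_{k,-t}\,dt$. We apply lemma 3.1 under the integral signs, which is legitimate because $\|B_{-t}\|_F\le c(1+t)^{-2}$. Both main terms are nonnegative, since $B_{-t}\ge0$ and $A_{-t}\le0$.

If $\liminf r/N>1$, there is $\epsilon>0$ such that, for large $N$ and all $s,t\in[0,\epsilon]$,

$$\alpha(-s,-t)\ge1\qquad\text{and}\qquad\mathrm{Tr}(B_{-s}B_{-t})\ge\epsilon .$$

Therefore $\liminf_Nv_k$ is bounded below by a positive constant independent of $k$, and theorem 1.1 applies.

**Corollary 1.5(b).** Here (1.6) holds, which gives (S), and $\Upsilon_k=p_{k,-1}$ with $B=uu'$. As $B$ has rank one, the middle term in lemma 3.1 is $O(1/N)$. Thus

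$$v_k=v_1q^{k-1}+O(1/N),\qquad v_1=2\big(u'P(I+P)^{-2}u\big)^2,$$

and $v_1$ is bounded away from zero. Theorem 1.1 settles the case $\liminf q\ge1$.

If $\limsup q<1$, let $K$ be the rectangle $[-1+\epsilon,L]+i[-L,L]$. On its left side, the sum in (1.7) is at most $q/(1-\epsilon)^2$. On the other sides it is small when $L$ is large. Theorem 1.4 applies for small $\epsilon$, and (1.2) identifies the variance.

**Corollary 1.5(c).** Condition (S) and formula (4.8) hold with $B=uu'$, $f=1$ and a small fixed circle around $\lambda$. On this circle,

$$\mathrm{Tr}(B_zB_w)=\Big[\frac{\theta\lambda}{(z-\lambda)(w-\lambda)}+\psi(z,w)\Big]^2,\qquad\alpha(z,w)=\alpha_0(z,w)+O(1/N).$$

Here $\psi$ and $\alpha_0$ collect the contributions of the other eigenvalues, and are holomorphic inside the circle. At $z=w=\lambda$ we have $\alpha_0=q_2$, $\partial_z\alpha_0=\partial_w\alpha_0=-q_3$ and $\partial_z\partial_w\alpha_0=q_4$. Lemma 3.1 and the residue theorem give

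$$v_k=v_1q_2^{k-1}+2\theta^2\lambda^2\big[(k-1)\,q_4\,q_2^{k-2}+(k-1)(k-2)\,q_3^2\,q_2^{k-3}\big]+O(1/N).$$

Since $q_4\ge q_2/\lambda^2$, theorem 1.1 settles the case $\liminf q_2\ge1$, $\liminf\theta>0$.

If $\limsup q_2<1$, let $K$ be the union of the disc $|z-\lambda|\le\epsilon$ and the rectangle $[-L,\lambda-2\epsilon]+i[-L,L]$. Take $f=1$ near the disc and $f=0$ near the rectangle. For small $\epsilon$ and large $L$, the hypotheses of theorem 1.4 hold for all large $N$. Summing the expression for $v_k$ gives the stated variance. ∎

**Corollary 1.6.** Fix $p\in J$ and take $P=pI$. After cutting off $f$ away from $p$, lemma 2.1(b) gives (S). We have $\Upsilon_k(H)=a_k\,u'H^ku$, so lemma 3.1 yields $v_k\to2a_k^2\rho^{k-1}$.

By theorem 1.1 with the quadratic loss, these limits are bounded uniformly in $k$ and $p$. That is,

$$|f^{(k)}(p)|/k!\le c\,(p\sqrt\rho)^{-k}\qquad(k\ge1,\ p\in J).$$

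This gives the radius of convergence, and Taylor's formula with remainder shows that $f$ is analytic. ∎

# A Appendix

## A.1 Proof of lemma 2.1

For (a), apply Cauchy's estimate on a polydisc of radius $\delta_0/k$ to the function

$$(z_2,\ldots,z_k)\mapsto\nabla\Upsilon_P\Big(H+\sum_{j\ge2}z_jH_j\Big)\cdot H_1 .$$

Say that a symmetric multilinear map $A$ with values in $\mathcal S_r$ has *size* at most $c$ if

$$\|A(H_1,\ldots,H_k)\|_\bullet\le c\,\|H_1\|_\bullet\prod_{j\ge2}\|H_j\|$$

when $\|\cdot\|_\bullet$ is the operator norm, and also when it is the Frobenius norm.

For $f\in C_c^\infty(\mathbb R)$, write $f(Q)=\int\hat f(t)e^{itQ}dt$. Duhamel's formula shows that $\nabla^kf(Q)$ has size at most $\int|t|^k|\hat f(t)|dt$. This proves (b).

The chain rule expresses $\nabla^k(\Phi\circ\Psi)\cdot(H_1,\ldots,H_k)$ as a sum over set partitions of $\{1,\ldots,k\}$. In each term, measure the block containing $1$ in Frobenius norm, and the other blocks in operator norm. A partition with $j$ blocks then contributes at most $|\nabla^j\Phi|_\star$ times the product of the sizes of the corresponding derivatives of $\Psi$.

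For (c), choose $\chi\in C_c^\infty(\mathbb R)$ with $\sup|\chi|<\delta_0$ and $\chi(x)=x$ on $[-\delta,\delta]$. Apply the preceding bound to $g(Q)=\Upsilon_P(\chi(Q-I))$.

For (d), write $g_\Delta(H)=g(I+H+\Psi(H))$, where $\Psi(H)=(I+H)^{1/2}\Delta(I+H)^{1/2}$. By the binomial series, $\nabla^j\Psi(0)$ has size at most $c_j\|\Delta\|$. In the chain rule, the only term without a derivative of $\Psi$ is $\nabla^kg(I+\Delta)$. It lies within $c_{k+1}\|\Delta\|$ of $\nabla^kg(I)$. Every other term contains between $1$ and $k$ derivatives of $\Psi$ as factors, which gives the bound. ∎

## A.2 Proof of lemma 2.3

For a function $\Phi$ of a symmetric matrix, consider $F(C)=\sqrt N\,\Phi(CC'/N)$. Let $E$ be a real direction with $\|E\|_F=1$, and put $H=(EC'+CE')/N$. Then $\|H\|\le\|H\|_F\le2\|C\|/N$ and $\|EE'\|_F\le1$. The first two derivatives of $F$ in this direction are

$$\sqrt N\,\nabla\Phi\cdot H\qquad\text{and}\qquad\sqrt N\Big[\nabla^2\Phi\cdot(H,H)+\frac2N\,\nabla\Phi\cdot EE'\Big].$$

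Take $\Phi=p$ and $C=Y+i\widetilde Y$. Passing to complex arguments costs at most a factor $2^k$ in $|p|_\star$. With $x=1+\|C\|/\sqrt N$, the two derivatives are therefore at most $c\,x^{2k}$ and $c\,x^{2k}/\sqrt N$. All moments of $x$ are bounded. Averaging over $\widetilde Y$ and using Jensen's inequality shows that $N^{1/2-k}L_np$ is regular.

For $\sqrt N\,g(YY'/n)$, the same computation bounds the gradient by $c\sqrt N\|Y\|/n$ and the Hessian by $c\sqrt N(\|Y\|^2/n^2+1/n)$. This proves regularity. Since $\mathbb E\|Y\|^2\le cn$, the Gaussian Poincaré inequality gives the variance bound. ∎
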